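# Continuous symmetries of maximum-entropy multi-relational graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

On large domains, a Markov logic network is described by the graphons that maximize energy plus entropy. For symmetric relations these optimizers are expected to be block models. We allow arbitrary binary relations and ask which continuous geometries can replace the blocks. Let $m$ be the number of ways, counted up to reversal, in which two objects can be related asymmetrically. We prove that every optimizer is a real analytic latent space model of finite dimension and that its automorphism group is a compact Lie group. Every orbit of this group has dimension at most $m$, whatever the formulas and weights. The bound is sharp: if $m\ge1$ and the vocabulary is otherwise large enough, every compact Lie group of dimension at most $m$ is both the latent space and the automorphism group of the unique limit of a Markov logic network. This persists when the weights are perturbed and arbitrary formulas are added with small weights. Rotation-invariant models on spheres of dimension two or more never occur.

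**Keywords** Markov logic network · Multi-relational graphon · Maximum entropy · Latent space model · Compact Lie group

## 1 Introduction

A Markov logic network [MLN (Richardson & Domingos, 2006)] specifies a distribution on relational structures by finitely many weighted formulas. It is also the distribution of maximum entropy with given frequencies of those formulas (Kuželka et al., 2018). Alvarado, Wang and Ramon (2022) asked what this distribution becomes as the domain grows. For symmetric binary relations they recast the question as entropy maximization over multi-relational graphons. They observed that the problem has finitely many unknowns if its solutions are step functions, as conjectured by Radin et al. (2014). They left non-symmetric relations open.

Non-symmetric relations are the usual case in knowledge bases. Practitioners often model them by giving each object a continuous latent position, in a Euclidean space (Hoff et al., 2002) or on a torus (Ebisu & Ichise, 2018). There the geometry is an assumption, whereas the formulas of an MLN mention no geometry. Which geometries can the maximum-entropy principle produce by itself?

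We show that the answer is governed by the vocabulary. Call the complete description of a pair of objects its *label*, and let $m$ count the labels that change when the pair is reversed, a label and its reverse being counted once. Informally, our main result is the following.

> Over a vocabulary with $m\ge1$ and sufficiently many labels, a compact Lie group $G$, acting on itself by translations, is the latent space of the limit of some MLN if and only if $\dim G\le m$. When it occurs, it occurs on an open set of weights, and no list of weakly weighted additional formulas destroys it.

Thus one directed label can support a circle, and three are needed for the rotation group $SO(3)$. No number of symmetric labels or formulas can replace a missing directed label.

Both directions concern the function $Z(x,y)$ that normalizes the label probabilities of a pair. Optimality forces $-\log Z$ to be a positive definite kernel, up to a smoother term. We deduce that $Z$ has a zero in every imaginary direction along an orbit. Only directed labels can cause the required cancellation, and the Borsuk–Ulam theorem counts how many are needed. For the converse we prescribe such zeros. They give a positivity that survives every small perturbation.

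Section 2 fixes the setting. Section 3 constructs the latent space of an optimizer. Section 4 states the dimension bound, and Section 5 proves its converse from five lemmas. The longer proofs are collected in Section 6. Section 7 returns to the maximum-entropy models, Section 8 discusses earlier work, and Section 9 lists what remains open. The classical theorems that we use are stated in the Appendix as (A1)–(A5).

## 2 Background

### 2.1 Vocabularies and basic notation

A *vocabulary* is a finite set $\mathcal C$ of labels with an involution $c\mapsto\bar c$. We write $m$ for the number of pairs $\{c,\bar c\}$ with $c\ne\bar c$. A *world* $\omega$ on $[n]$ gives each ordered pair $i\neq j$ a label, with $\omega(j,i)=\overline{\omega(i,j)}$.

This covers any finite set of irreflexive binary predicates with hard two-variable rules, such as symmetry or mutual exclusion. The labels are then the permitted truth assignments on a pair. Symmetric predicates give $m=0$, and a single directed graph gives $m=1$.

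For $a\in\mathbb R^{\mathcal C}$ let $Z=\sum_c e^{a_c}$ and $\Gamma(a)=(e^{a_c}/Z)_c$. Every probability vector $p$ satisfies
$$\operatorname{Ent}(p)+p\cdot a=\log Z-\mathrm{KL}(p\,\|\,\Gamma(a)).\tag{1}$$

### 2.2 Graphons and quantum graphs

Let $\Omega$ be a standard probability space. A bounded measurable kernel $W:\Omega^2\to\mathbb R^{\mathcal C}$ is *admissible* if $W_c(x,y)=W_{\bar c}(y,x)$. It is a *graphon* if, in addition, its values are probability vectors.

The random world $\mathbb G(n,W)$ is obtained by drawing $x_1,\dots,x_n$ independently and then labelling the pairs $i<j$ independently with laws $W(x_i,x_j)$. Two graphons are *equivalent* if these random worlds have the same laws. The entropy of $W$ is $H(W)=\iint\operatorname{Ent}(W(x,y))$.

**Definition 1** A *pattern* $F$ is a simple graph without isolated vertices whose edges are oriented and carry vectors $\beta_e\in[-1,1]^{\mathcal C}$. Its number of edges is $|F|$, and its density is
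$$t(F,W)=\int\prod_{e=ij}\beta_e\cdot W(x_i,x_j)\,dx .$$
A *quantum graph* $T$ is a finite linear combination of patterns, and $T(W)$ is the corresponding combination of densities.

A *rooted density* is obtained by fixing two vertices, possibly isolated, at $x$ and $y$ and integrating over the rest. An *indirect kernel* is a finite linear combination of rooted densities whose roots are not adjacent. Products of indirect kernels are indirect. So is the composition $(A\circ B)(x,y)=\int A(x,z)B(z,y)\,dz$ of two rooted densities.

The gradient $\nabla T(W)$ is the admissible kernel $a$ with $\frac d{dt}T(W+tD)|_{t=0}=\iint a\cdot D$ for all admissible $D$. It is computed by deleting one edge at a time, so its coordinates are indirect kernels.

### 2.3 Markov logic networks and their limits

All formulas are quantifier-free and constant-free. Let $Q(\alpha,\omega)$ be the fraction of injective groundings of $\alpha$ that hold in $\omega$. Its mean $t(\alpha,W)$ under $\mathbb G(n,W)$ is the density of a quantum graph. Conversely, every quantum graph expands into densities of conjunctions.

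We put the weights on the scale of the entropy. The MLN with formulas $\alpha_i$ and real weights $w_i$ is
$$p_n(\omega)\propto\exp\Big(\binom n2\sum_i w_iQ(\alpha_i,\omega)\Big).$$
Put $T=\sum_iw_i\,t(\alpha_i,\cdot)$. An *optimizer* is a graphon that maximizes $T+H$. A sequence of distributions *converges* if its marginals on $[k]$ converge for every $k$. The next lemma is standard.

**Lemma 1** *Let $p_n$ be exchangeable distributions with*
$$\sum_iw_i\,\mathbb E_{p_n}Q(\alpha_i,\cdot)+\operatorname{Ent}(p_n)\Big/\binom n2\ \ge\ \sup(T+H).$$
*Then every subsequential limit is a mixture of the laws $\mathbb G(\cdot,W)$ of optimizers $W$. This applies to the MLN.*

**Proof** By (A1) a limit is given by a random graphon $W$. Shearer's inequality gives $\operatorname{Ent}(p_n)/\binom n2\le\operatorname{Ent}(p_n|_{[k]})/\binom k2$. Let $n\to\infty$ and then $k\to\infty$. By (A1), $\mathbb E(T+H)(W)\ge\sup(T+H)$, which proves the first claim. The MLN maximizes the left side of the hypothesis, and $\mathbb G(n,W)$ achieves at least $(T+H)(W)$ there. □

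## 3 The latent space of an optimizer

**Definition 2** A graphon is *pure* if it is continuous on a compact metric space $X$, its measure $\mu$ has full support, and distinct points have distinct rows $W(x,\cdot)$. We call $X$ its *latent space*. The group $\operatorname{Aut}(W)$ consists of the homeomorphisms of $X$ that preserve $\mu$ and $W$.

Equivalent pure graphons are isomorphic, by Hoover's equivalence theorem (Kallenberg, 2005, Chapter 7). This justifies the terminology but is not used in the proofs.

**Theorem 1** *Every optimizer is equivalent to a pure one. A pure optimizer satisfies $W=\Gamma(\nabla T(W))$. Its latent space embeds in some $\mathbb R^p$ in such a way that $W$ extends real analytically to a neighbourhood of $X\times X$ and $\operatorname{Aut}(W)$ acts by orthogonal maps. In particular, $\operatorname{Aut}(W)$ is a compact Lie group.*

**Proof** Put $a=\nabla T(W)$. By (1) and concavity of $H$, passing from $W$ to $(1-t)W+t\Gamma(a)$ increases $T+H$ by at least $t\iint\mathrm{KL}(W\|\Gamma(a))-O(t^2)$. Hence $W=\Gamma(a)$ almost everywhere.

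Let $f_x=W(x,\cdot)\in\mathcal H=L^2(\Omega,\mathbb R^{\mathcal C})$. In an indirect kernel, each integration variable occurs at most once in a factor $f_x$ and at most once in a factor $f_y$. Therefore $a(x,y)=a(f_x,f_y)$ for a continuous polynomial map $a(\cdot,\cdot)$ on $\mathcal H\times\mathcal H$. The map
$$\Theta(f)(y)=\Gamma(a(f,f_y))$$
is real analytic from $\mathcal H$ to $L^\infty\subset\mathcal H$, and it fixes almost every row.

If $f_n\to f$ weakly, then their tensor powers converge weakly. So $\Theta(f_n)\to\Theta(f)$ pointwise, and hence in $\mathcal H$. Thus the fixed points of $\Theta$ form a compact set, and the derivatives $D\Theta(f)$ are compact operators.

Let $X$ be the support of the law of $f_x$. On $X$ the graphon $\Gamma(a(f,f'))$ is continuous and equivalent to $W$. Its rows are distinct because $\Theta(f)=f$ on $X$. So it is pure.

Now let $W$ be pure, and identify $x$ with $f_x$. The group $\operatorname{Aut}(W)$ is a closed group of isometries of $X$, hence compact, and it acts orthogonally on $\mathcal H$. By the Peter–Weyl theorem, the identity of $\mathcal H$ is a strong limit of equivariant orthogonal projections of finite rank. One of them, $P$, satisfies $\|(1-P)D\Theta\|<1/2$ on the compact closed convex hull of $X$, and so on a convex neighbourhood of it.

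There $\Xi=\mathrm{id}-(1-P)\Theta$ is an analytic diffeomorphism onto an open set, and $\Xi=P$ on $X$. Hence $P$ embeds $X$ equivariantly in a Euclidean space, and
$$f_x=\Xi^{-1}(Pf_x).\tag{2}$$
Substituting (2) in $\Gamma(a(f_x,f_y))$ gives the analytic extension. □

## 4 Directed labels bound the dimension

The number $p$ in Theorem 1 depends on the formulas and weights. The next bound depends only on the vocabulary.

**Theorem 2** *Let $W$ be a pure optimizer, let $G$ be a closed subgroup of $\operatorname{Aut}(W)$, and let $x\in X$. Then*
$$\dim(Gx)\le m .$$
*Moreover, the stabilizer of $x$ acts on the tangent space of the orbit through a finite group of odd order.*

In particular, for $k\ge2$, no orbit is a sphere $S^k$ with the usual action of $SO(k+1)$. The proof is in Sect. 6.1. Besides Theorem 1, it uses optimality only through the following lemma.

**Lemma 2** *Let $W$ be a pure optimizer, $a=\nabla T(W)$ and $Z=\sum_ce^{a_c}$. There are a symmetric indirect kernel $b$, a continuous equivariant map $x\mapsto\psi_x$ into an orthogonal representation of $\operatorname{Aut}(W)$, and a continuous invariant function $\gamma$ such that*
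$$-\log Z(x,y)=b(x,y)+\langle\psi_x,\psi_y\rangle+\gamma(x)+\gamma(y).\tag{3}$$

**Proof** Replace $\mu$ by $\mu+t\nu$, where $\nu$ has total mass zero and bounded density. The coefficient of $t^2$ in $T+H$ must be nonpositive.

Adjacent pairs of vertices in the patterns contribute $\iint W\cdot a\,d\nu\, d\nu$. Nonadjacent pairs contribute $\iint b\,d\nu\, d\nu$ for a symmetric indirect kernel $b$. By (1), the whole coefficient is $\iint(\log Z+b)\,d\nu\, d\nu$.

Since $\mu$ has full support, the continuous kernel $-\log Z-b$ becomes positive semidefinite after centring both variables with respect to $\mu$. The centred kernel is invariant, and we take $\psi$ to be its feature map. □

## 5 Every compact Lie group within the bound occurs

**Theorem 3** *For every compact Lie group $G$ there is a number $k(G)$ with the following property. Suppose that $|\mathcal C|\ge k(G)$ and $m\ge\max(1,\dim G)$. Then there are conjunctions $\alpha_1,\dots,\alpha_l$ and weights $w^*$ such that, for any further formulas $\alpha_{l+1},\dots,\alpha_{l'}$ and all $w$ in a neighbourhood of $(w^*,0)$ in $\mathbb R^{l'}$:*

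*(a) the optimizer is unique up to equivalence;*

*(b) it is a pure graphon $V(x,y)=v(x^{-1}y)$ on $G$ with Haar measure, where $v$ is real analytic and positive;*

*(c) $\operatorname{Aut}(V)$ is the group of left translations of $G$.*

### 5.1 Analytic functions on $G$

Embed $G$ in $O(d)\subset\mathbb M=\mathbb R^{d\times d}$. A function is *even* or *odd* if $f(M^\top)=\pm f(M)$. We identify a function $f$ on $G$ with the kernel $f(x^\top y)$, and we write $V,V_0$ for the kernels of $v,v_0$. Put $\Pi(x,y)=x^\top y$.

For a function $f$ on a power of $G$ and $t\ge1$, let
$$\|f\|_t=\inf\sum_I|c_I|\,t^{|I|}.$$
The infimum is over all expansions $f=\sum_Ic_Ix_I$ in monomials $x_I$ of the matrix entries, and $|I|$ is the degree. This norm defines a Banach algebra $A_t$. It dominates the supremum norm and, for $t\geq2$, a constant multiple of the Lipschitz constant. The inclusion $A_{2t}\to A_t$ is compact.

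Fix
$$s_0=16d^2,\qquad s=64d^3,\qquad r=256d^5,\qquad R=4096d^6 .$$
These numbers satisfy $ds_0^2=r$, $s_0^3=s^2=R$, $s\le r/d$ and $2dR\le(r/d)^2$. Each entry of $x^\top y$ is a sum of $d$ products. Hence
$$\|x\mapsto f(x^\top y)\|_{r/d}\le\|f\|_r,\qquad\|(x,y)\mapsto f(x^\top y)\|_{s_0}\le\|f\|_r .\tag{4}$$

Let $\nu$ be a difference of two probability measures on $G$, and put $|\nu|=\sup_Is^{-|I|}\,|\int x_I\,d\nu|$. All moments of $\nu$ are at most $2$ in absolute value, so $|\int x_I\,d\nu|\le2^{1/3}|\nu|^{2/3}s_0^{|I|}$. For functions on $G$ and on $G^3$ respectively, this gives
$$\Big|\int f\,d\nu\Big|\le\|f\|_s\,|\nu|,\qquad\Big|\int f\,d\nu^{\otimes3}\Big|\le2\|f\|_{s_0}|\nu|^2.\tag{5}$$

Our reference normalizer is
$$Z_0(h)=1-\frac8R\operatorname{tr}h .$$
It is invertible in $A_r$, because $8dr/R=1/2$.

**Lemma 3** *If $Z$ is real and even and $\|Z-Z_0\|_R<1/2$, then $-\iint\log Z\,d\nu\, d\nu\ge|\nu|^2$.*

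**Proof** Write $\preceq$ for the positive semidefinite order on symmetric kernels, and let $\tau(x,y)=\operatorname{tr}x^\top y$. For any signed measure $\nu'$ we have $\iint\tau^k\,d\nu' d\nu'=\|\int x^{\otimes k}d\nu'\|^2$.

The double integral of a monomial of degree $k$ in $x^\top y$ is the inner product of two blocks of this moment tensor. So it is at most $\iint\tau^k\,d\nu'd\nu'$ in absolute value, and
$$Z-Z_0\preceq\tfrac12\sum_{k\ge0}(\tau/R)^k .$$

Let $U=(1-2\tau/R)^{-1}=\sum_k(2\tau/R)^k$. Schur's product theorem gives $(Z-Z_0)U\preceq U$. Also $Z_0U=4-3U$. Hence $\phi=1-ZU/4\succeq0$, and $0<\phi<1$ pointwise. It follows that
$$\log4-\log Z=\log U+\sum_{k\ge1}\frac{\phi^k}k\ \succeq\ \sum_{k\ge1}\frac{(2\tau/R)^k}{k}\ \succeq\ \sum_{k\ge1}(\tau/R)^k .$$
Integrate against $\nu\otimes\nu$ and use $R=s^2$. □

### 5.2 A Banach space of interactions

Let $\mathcal A$ be the space of real admissible functions in $A_R^{\mathcal C}$. Suppose that $a^0\in\mathcal A$ satisfies $\sum_ce^{a^0_c}=Z_0$; Lemma 5 will provide such a function. Put $v_0=\Gamma(a^0)$. Near $a^0$, the map $\Gamma$ is analytic from $\mathcal A$ to $A_r^{\mathcal C}$. Let $\mathcal B$ be the ball of complex admissible $v$ with
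$$\|v-v_0\|_r:=\sum_c\|v_c-v_{0,c}\|_r<1 .$$

The *cost* of an edge of a pattern is $\max(1,\|\beta_e\cdot v_0\|_r)$. The cost of a vertex is the product of the costs of its edges, and $\operatorname{cost}(F)$ is the largest cost of a vertex. The empty pattern has cost $1$.

**Definition 3** The space $\mathcal T$ consists of the series $T=\sum_F\theta_FF$ with
$$\|T\|=\sum_F|\theta_F|\,100^{|F|}\operatorname{cost}(F)^3<\infty .$$

Quantum graphs form a dense subspace of $\mathcal T$.

To compare kernels on different spaces, take a measurable map $g:\Omega\to G$ and write $V^g(x,y)=V(g(x),g(y))$. Let $\nu$ be the law of $g$ minus Haar measure. Let $D$ be an admissible kernel on $\Omega$ with $|D|_1:=\sum_c|D_c|\le2$ pointwise. Put
$$\|D\|^2=\iint|D|_1^2,\qquad N^2=\|D\|^2+|\nu|^2 .$$
For scalar and matrix kernels, $\|\cdot\|$ is the $L^2$ (Hilbert–Schmidt) norm. With $g$ and $D$ fixed and $a=\nabla T(V)$, define
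$$\operatorname{Rem}(T,v)=T(V^g+D)-T(V)-\iint(V^g+D)\cdot a^g+\int v\cdot a .$$

**Lemma 4** *Let $v\in\mathcal B$.*

*(a) Every indirect kernel of $V$ lies in $A_{2R}$ and depends analytically on $v$. The map $(T,v)\mapsto\nabla T(V)$ is analytic from $\mathcal T\times\mathcal B$ to $A_{2R}^{\mathcal C}$.*

*(b) For every rooted density $k$, we have $\|k_{V^g+D}-(k_V)^g\|\le C_kN$.*

*(c) $|\operatorname{Rem}(T,v)|\le\|T\|N^2$.*

The proof is in Sect. 6.2.

### 5.3 The reference interaction

The next lemma builds a model in which the relative position $x^\top y$ can be read off from rooted densities. It is the only place where the hypothesis on $m$ is used.

**Lemma 5** *Under the hypotheses of Theorem 3, there are a number $L\ge R$, real power series $a_c$ on $\mathbb M$ that converge absolutely on the polydisc of radius $2L$, and a matrix kernel $A_W$ whose entries are linear combinations of rooted densities of $W$, with the following properties.*

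*(a) $a_{\bar c}(M)=a_c(M^\top)$, and the restriction $a^0$ of $a=(a_c)$ to $G$ satisfies $\sum_ce^{a_c^0}=Z_0$.*

*(b) $A_W(y,x)=A_W(x,y)^\top$, and $A_{V_0}=\Pi$.*

*(c) The entries of $M_W=A_W\circ A_W\circ A_W$ are bounded by $L$ whenever $|W|_1\le2$. The expansion in patterns of*
$$T_1(W)=\iint W\cdot a(M_W)$$
*belongs to $\mathcal T$.*

*(d) The matrix function $S=\sum_cv_{0,c}\nabla a_c$ on $G$ satisfies $\int S(h)h^\top dh=0$.*

The proof is in Sect. 6.3. Let $q$ be a vector of generators of the ideal of real polynomials vanishing on $G$. Since $M_W$ is indirect,
$$\Psi(W)=\iint|q(M_W)|^2+\iiint|M_W(z,x)M_W(x,y)-M_W(z,y)|^2$$
is a quantum graph.

**Lemma 6** *There are constants $C_1,C_2$ such that, if $W=V_0^g+D$ satisfies $|W|_1\le2$ and $\Delta=M_W-\Pi^g$, then*
$$\Big|T_1(W)-\iint W\cdot(a^0)^g\Big|\le\frac{N^2}8+C_1\|\Delta\|^2,\tag{6}$$
$$\inf_{g'}\|M_W-\Pi^{g'}\|^2\le C_2\Psi(W).\tag{7}$$

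**Proof** Regard matrix kernels as operators on $L^2(\Omega,\mathbb R^d)$. Then $P=\Pi^g$ is an orthogonal projection and $A=A_W$ is self-adjoint. The kernel $E=A-P$ is uniformly bounded, and $\|E\|=O(N)$ by Lemma 4(b). We have
$$\Delta P=(A^3-1)P=(A^2+A+1)EP,\qquad A^2+A+1\ge\tfrac34 .$$
So $\|EP\|=\|PE\|\le\frac43\|\Delta\|$. Now expand
$$\Delta=(PE+EP+PEP)+(PE^2+EPE+E^2P)+E^3.\tag{8}$$

By Taylor's formula, the difference in (6) equals $\langle S^g,\Delta\rangle+O(N\|\Delta\|+\|\Delta\|^2)$. The operator $S^g$ is self-adjoint, and $\|S^gP\|=O(|\nu|)$ by Lemma 5(d), (4) and (5). So the first bracket in (8) contributes $O(N\|\Delta\|)$ to $\langle S^g,\Delta\rangle$. The second bracket has norm $O(N\|\Delta\|)$.

Finally, $\|E^3\|$ is $O(N^3)$, and by (8) it is also $O(\|\Delta\|)$. Hence it is $O(N^{3/2}\|\Delta\|^{1/2})$. Young's inequality now gives (6).

For (7), choose $z$ such that
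$$\int|q(M_W(z,x))|^2dx+\iint|M_W(z,x)M_W(x,y)-M_W(z,y)|^2dx\,dy\le\Psi(W).$$
Let $g'(x)$ be a measurably chosen point of $G$ nearest to $M_W(z,x)$. By (A5), $\operatorname{dist}(M,G)=O(|q(M)|)$ on bounded sets. So $g'(x)M_W(x,y)-g'(y)$ has squared $L^2$ norm $O(\Psi(W))$. Multiply by the orthogonal matrix $g'(x)^\top$. □

Set $T_0=T_1-\lambda\Psi$, where $\lambda$ is a large constant. Since $\Psi\ge0$ and $\Psi(V_0)=0$, inequality (6) with $g=\mathrm{id}$ shows that $T_0(V_0)=\int v_0\cdot a^0$ and $\nabla T_0(V_0)=a^0$. In the setting of Lemma 6 we therefore have
$$\operatorname{Rem}(T_0,v_0)\le\frac{N^2}8+C_1\|\Delta\|^2-\lambda\Psi(V_0^g+D).\tag{9}$$

**Lemma 7** *Let $\lambda$ be large enough. For every $T$ near $T_0$ in $\mathcal T$, the equation $a=\nabla T(\Gamma(a))$ has a solution $a\in\mathcal A$ that depends continuously on $T$ and equals $a^0$ at $T_0$.*

The proof is in Sect. 6.4.

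### 5.4 Global optimality

**Proof of Theorem 3** Fix $\lambda\ge12C_1C_2$ large enough for Lemma 7. Let $T$ be near $T_0$, let $a$ be the solution from that lemma, and put $v=\Gamma(a)$ and $Z=\sum_ce^{a_c}$. We may assume that $\|Z-Z_0\|_R<1/2$ and that
$$\varepsilon=\|T-T_0\|+\|v-v_0\|_r$$
is as small as we wish.

Let $W$ be any graphon and let $\eta>0$. Choose $g$ so that $\|M_W-(M_V)^g\|$ is within $\eta$ of its infimum. Put
$$D=W-V^g,\qquad W'=V_0^g+D,\qquad\Delta=M_{W'}-\Pi^g .$$
Then $|D|_1\le2$ and $|W'|_1\le2$. Identity (1) and the invariance of Haar measure give
$$(T+H)(W)-(T+H)(V)=-\iint\mathrm{KL}(W\|V^g)+\iint\log Z\,d\nu\, d\nu+\operatorname{Rem}(T,v).\tag{10}$$
By Pinsker's inequality and Lemma 3, the first two terms on the right add up to at most $-N^2/2$.

The quantities in Lemma 4(b) and (c) are holomorphic in $v\in\mathcal B$. The Schwarz lemma gives
$$\operatorname{Rem}(T,v)=\operatorname{Rem}(T_0,v_0)+O(\varepsilon N^2),\qquad\|M_W-(M_V)^g-\Delta\|=O(\varepsilon N).\tag{11}$$
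By Lemma 4(a), the function $h\mapsto M_V(h)-h$ has Lipschitz constant $O(\varepsilon)$. For every $g'$ we therefore have, in $L^2$,
$$M_W-(M_V)^{g'}=M_{W'}-\Pi^{g'}+O\big(\varepsilon N+\varepsilon\|\Pi^g-\Pi^{g'}\|\big).$$
Here $\|\Pi^g-\Pi^{g'}\|\le\|\Delta\|+\|M_{W'}-\Pi^{g'}\|$ and $\|\Delta\|=O(N)$. The choice of $g$ and (7) now yield
$$\|\Delta\|\le2\sqrt{C_2\Psi(W')}+O(\varepsilon N)+\eta .$$
Insert this in (9). The terms containing $\Psi(W')$ have a nonpositive sum, by the choice of $\lambda$. For small $\varepsilon$, (10) and (11) then give
$$(T+H)(W)-(T+H)(V)\le-\frac{N^2}4+3C_1\eta^2 .$$

Letting $\eta\to0$ shows that $V$ is an optimizer. If $W$ is also an optimizer, then $N\to0$ as $\eta\to0$. By Lemma 4(b), (4) and (5), $t(F,W)-t(F,V)=O(N)$ for each pattern $F$. So $W$ is equivalent to $V$.

The map $h\mapsto M_V(h)$ is injective, being a small Lipschitz perturbation of the identity. Since $M_V(x,y)$ is determined by the rows of $x$ and $y$, the rows of $V$ are distinct. Every automorphism preserves $M_V$, and hence $x^{-1}y$. So it is a left translation.

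These conclusions hold on an open subset of $\mathcal T$. Choose a quantum graph $T_*$ in it and expand $T_*$ into conjunctions with weights $w^*$. A small change of these weights, or finitely many further formulas with small weights, adds a small element of $\mathcal T$ to $T_*$. □

## 6 Technical results and proofs

### 6.1 Proof of Theorem 2

Give the Lie algebra $\mathfrak g$ of $G$ an invariant inner product. Polynomial maps and inner products are extended complex multilinearly below.

**Step 1: radii of analyticity.** Let $v$ be a vector in an orthogonal representation of $G$, and let $\xi\in\mathfrak g$ be a unit vector. Let $\operatorname{rad}_v(\xi)$ be the supremum of the $\tau$ for which $t\mapsto e^{t\xi}v$ extends holomorphically to $|\operatorname{Im}t|<\tau$. By the spectral theorem, it is also the supremum of the $\tau$ with $\|e^{i\tau\xi}v\|<\infty$. If it is positive and finite, (A2) shows that $\langle e^{t\xi}v,v\rangle$ is singular at $t=2i\operatorname{rad}_v(\xi)$.

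Suppose that $\inf_\xi\operatorname{rad}_v(\xi)>0$. We claim that $\operatorname{rad}_v$ is continuous, with values in $(0,\infty]$, and that $e^{i\tau\xi}v$ is jointly continuous in the region $|\tau|<\operatorname{rad}_v(\xi)$.

Write $v=\sum_kv_k$ with the $v_k$ in mutually orthogonal invariant subspaces of finite dimension. Consider $\sum_k\|hv_k\|^2$ as a function on the Hadamard manifold $G\backslash G_{\mathbb C}$ of (A5). Along a geodesic, each summand is a nonnegative combination of real exponentials, so it is convex. Thus the set where the sum is finite is geodesically convex, and the base point is interior to it.

A geodesic from an interior point of such a set to a point of its closure stays in the interior until its endpoint. Hence the radial function $\operatorname{rad}_v$ is continuous, and the stated region lies in the interior. There the sum is convex and finite, so it is continuous. By Dini's theorem it converges locally uniformly. This proves the claim.

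**Step 2: a uniform strip.** By (2), $t\mapsto e^{t\xi}f_y$ is holomorphic and bounded on a disc about $0$, uniformly in $y\in X$ and in unit vectors $\xi$. On a smaller disc the same is true of $(\log Z+b)(e^{t\xi}y,y)$. By (3) and (A2), there is $\eta>0$ such that $e^{t\xi}f_y$ and $e^{t\xi}\psi_y$ are holomorphic and uniformly bounded for $|\operatorname{Im}t|\le\eta$.

**Step 3: the rows are more analytic than $\psi$.** Let $\mathfrak h$ be the Lie algebra of the stabilizer of $x$, and let $\xi\in\mathfrak h^\perp$ be a unit vector. Put $\tau=\operatorname{rad}_{f_x}(\xi)$ and $\sigma=\operatorname{rad}_{\psi_x}(\xi)$. For real $t=t_1+t_2$, invariance and (3) give
$$\log W_c(e^{t\xi}x,y)=(a_c+b)(e^{t_1\xi}f_x,e^{-t_2\xi}f_y)+\langle e^{t_1\xi}\psi_x,e^{-t_2\xi}\psi_y\rangle+\gamma(x)+\gamma(y).\tag{12}$$
For $0<\theta<\min(\tau,\sigma)$, split $t$ in the ratio $t_1:t_2=\theta:\eta$. The right side is then holomorphic for $|\operatorname{Im}t|<\theta+\eta$, and bounded uniformly in $y$. Exponentiating, we obtain
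$$\tau\ge\min(\tau,\sigma)+\eta .$$
So either $\sigma<\tau$ or $\sigma=\tau=\infty$.

In the second case, (12) makes the functions $t\mapsto W_c(e^{t\xi}x,y)$ entire and zero-free. They sum to $1$ and are positive on the real line. Apply (A3) to these functions together with the constant $-1$. Only the class containing $-1$ can sum to zero, so all of them are constant. As $y$ was arbitrary, purity gives $e^{t\xi}x=x$ for all real $t$. This contradicts $\xi\notin\mathfrak h$. Hence $\sigma<\tau$, and in particular $\sigma$ is finite.

**Step 4: a zero in every direction.** The functions
$$z_c(t)=a_c(e^{t\xi/2}f_x,e^{-t\xi/2}f_x)$$
are holomorphic for $|\operatorname{Im}t|<2\tau$, and so is the analogous function for $b$. On the other hand, $\langle e^{t\xi}\psi_x,\psi_x\rangle$ is singular at $2i\sigma$. By (3), this is possible only if
$$\sum_ce^{z_c(2i\sigma)}=0.\tag{13}$$
Each $z_c$ is real on the real line, and $z_{\bar c}(t)=z_c(-t)$. So $z_{\bar c}(2i\sigma)$ is the complex conjugate of $z_c(2i\sigma)$. In particular, $z_c(2i\sigma)$ is real when $c=\bar c$.

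Choose one label $c_j$ from each of the $m$ directed pairs, and define
$$u(\xi)=\big(\operatorname{Im}z_{c_j}(2i\sigma)\big)_{j\le m}\in\mathbb R^m .$$
If $u(\xi)=0$, then all terms in (13) are positive, which is impossible. The map $u$ is odd, and it is continuous on the unit sphere of $\mathfrak h^\perp$ by Step 1. By (A4), $\dim(Gx)=\dim\mathfrak h^\perp\le m$.

The map $u$ is also invariant under the stabilizer. Since $u$ is odd and nowhere zero, no element of the stabilizer sends a unit vector $\xi\in\mathfrak h^\perp$ to $-\xi$. So the image of the stabilizer in $O(\mathfrak h^\perp)$ has no element of order two. A compact Lie group with this property is finite of odd order. □

### 6.2 Proof of Lemma 4

For $v\in\mathcal B$, an edge factor $\beta_e\cdot v$ has supremum norm at most $2$. Its norm in $A_r$ is at most twice the cost of the edge.

(a) Consider a rooted density of a pattern $F$ with nonadjacent roots. For fixed values of the other variables, the integrand is a function of $x$ times a function of $y$. By (4), the rooted density $k(x,y)$ satisfies $\|k\|_{r/d}\le2^{|F|}\operatorname{cost}(F)^2$.

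By invariance, $k$ is the kernel of the function $h\mapsto\int k(x,xh)\,dx$. If $p,p'$ are monomials of degrees $j,j'$, then
$$\int p(x)p'(xh)\,dx=\int p(xh^\top)p'(x)\,dx .$$
Expanding whichever side has the smaller degree in $h$ bounds the $A_{2R}$ norm of this function by $(2dR)^{\min(j,j')}\le(r/d)^{j+j'}$. So, as a function on $G$, the rooted density has $A_{2R}$ norm at most $2^{|F|}\operatorname{cost}(F)^2$.

Thus the series for $\nabla T(V)$ is a series of polynomials in $v$ that converges uniformly on $\mathcal B$, with sum $O(\|T\|)$. This proves (a).

(b) Replace $V^g+D$ by $V^g$ one edge at a time. Each replacement changes the kernel by $O(\|D\|)$ in $L^2$. Then replace the law of $g$ by Haar measure at one non-root vertex at a time. By (4) and (5), each of these replacements changes the kernel by at most $2^{|F|}\operatorname{cost}(F)|\nu|$ pointwise.

(c) It suffices to treat one pattern $F$. Expand $t(F,V^g+D)$ edge by edge.

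A term with at least two factors $D$ is at most $2^{|F|}\|D\|^2$, by the Cauchy–Schwarz inequality. In a term with exactly one factor $D$, replace the law of $g$ by Haar measure at all vertices outside that edge. The error is at most $2|F|\,2^{|F|}\operatorname{cost}(F)\|D\||\nu|$. The resulting terms add up to $\iint D\cdot a^g$.

In the term without $D$, write the law of $g$ as Haar measure plus $\nu$ at each vertex. Let $U$ be the set of vertices that receive $\nu$.

- The set $U=\emptyset$ gives $t(F,V)$.
- A single vertex gives $0$, by invariance.
- The sets $U$ that are edges together give $\iint V\cdot a\,d\nu\, d\nu=\iint V^g\cdot a^g-\int v\cdot a$.
- For a nonadjacent pair, the integrand factorizes once the other variables are fixed. By (4) and (5), the term is at most $2^{|F|}\operatorname{cost}(F)^2|\nu|^2$.
- If $|U|\ge3$, choose three vertices of $U$ and fix all other variables. By the second inequalities in (4) and (5), the term is at most $2^{|U|+|F|}\operatorname{cost}(F)^3|\nu|^2$.

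Since $F$ has at most $2|F|$ vertices, all errors add up to at most $100^{|F|}\operatorname{cost}(F)^3N^2$. □

### 6.3 Proof of Lemma 5

Put $m_0=\max(1,\dim G)$, and identify $\mathfrak g$ linearly with a subspace of $\mathbb R^{m_0}$. We carry out the construction for an arbitrary $L\ge R$ and fix $L$ in Step 4.

**Step 1: choices that do not depend on $L$.** Choose an odd linear function $u$, with $|u|\le1$ on $G$, that is nonzero almost everywhere on $\{h\in G:h\ne h^\top\}$. A generic choice works, because $G$ has finitely many components. The products of $u$ with even polynomials are then dense among the odd functions in $L^2(G)$.

The polynomials of degree at most $k$ form a subspace of $L^2(G)$ that is invariant under translations and inversion. So the orthogonal projection onto it is convolution with an even central polynomial $J_k$ of degree at most $k$.

Take $k_0\geq1$ large, and let $f_1,\dots,f_{n_0}$ be a basis of the even polynomials of degree at most $k_0$. Then the functions $J_1\circ(uf_i)$ span the odd linear functions on $G$. There is $\delta_0>0$ such that this remains true, with uniformly bounded coefficients, when $u$ is replaced by any odd $\tilde u$ with $\|\tilde u-u\|_\infty\le\delta_0$.

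Choose $\kappa>0$ so small that
$$\Lambda:=Z_0-2n_0\kappa\max_i|Z_0f_i|>\tfrac12\quad\text{on }G .$$

**Step 2: the directed labels.** The even polynomials are generated by the coordinates of
$$\sigma(M)=\big(M+M^\top,\ (M-M^\top)^{\otimes2}\big)\in\mathbb C^{n_1}.$$
This is a finite polynomial map, so it is proper and $\sigma(G_{\mathbb C})$ is algebraic. Choose $L_1$ such that $\sigma$ maps the closed polydisc of radius $2L$ into the open ball of radius $L_1/3$. Let
$$\mathcal S=\{h\in G_{\mathbb C}:\sigma(h)\in[-L_1,L_1]^{n_1}\}.$$
This compact set contains $G$, and each of its points is real or Hermitian.

Every continuous $\phi:\mathcal S\to\mathbb C$ with $\phi(\bar h)=\overline{\phi(h)}$ is a uniform limit of real polynomials. Indeed, on each pair $\{h,h^\top\}$ it agrees with a real polynomial. The even real polynomials are real on $\mathcal S$ and separate these pairs. By the Stone–Weierstrass theorem they approximate partitions of unity on the space of pairs, which patch the local approximations together. If $\phi$ is even or odd, we can take the approximants to be even or odd.

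By (A5), each $h\in G_{\mathbb C}$ is uniquely $h_0e^{i\xi(h)}$ with $h_0\in G$ and $\xi(h)\in\mathfrak g$. We have $\xi(\bar h)=-\xi(h)$, and $\xi(h)=0$ exactly on $G$. So there is $\delta>0$ with $\max_j|\xi_j|\ge2\delta$ on the compact set $\mathcal S\cap\{\Lambda\le1/2\}$.

For $j\le m_0$, define an odd function on $\mathcal S$ by
$$o_j^*=\begin{cases}\operatorname{arsinh}(Z_0u)&\text{on }G,\\ i\pi\max(-1,\min(1,\xi_j/\delta))&\text{on Hermitian matrices.}\end{cases}$$
Both expressions vanish on the overlap, so $o_j^*$ is continuous. We have $\cosh o_j^*\le2$ everywhere, and $\cosh o_j^*=-1$ where $|\xi_j|\ge\delta$. Define even functions $p_j^*$ by
$$e^{p_j^*}=\frac1{20m_0}+K\max(0,|\xi_j|-\delta).$$
For large $K$,
$$2\sum_je^{p_j^*}\cosh o_j^*\le\frac15-2K\sum_j\max(0,|\xi_j|-\delta)<\Lambda\quad\text{on }\mathcal S.$$

Approximate $p_j^*$ and $o_j^*$ by even and odd real polynomials $p_j$ and $o_j$. We do this so closely that
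$$2\sum_je^{p_j}\cosh o_j<\Lambda\quad\text{on }\mathcal S,\tag{14}$$
and that $\tilde u=20m_0\,e^{p_1}\sinh(o_1)/Z_0$ is within $\delta_0$ of $u$ on $G$. Choose $m_0$ directed pairs $\{c_j,\bar c_j\}$, and set
$$a_{c_j}=p_j+o_j,\qquad a_{\bar c_j}=p_j-o_j .$$

**Step 3: the other labels.** For $i\le n_0$ put
$$Y_{i,\pm}=\frac1{2n_0}\Big(Z_0-2\sum_je^{p_j}\cosh o_j\Big)\pm\kappa Z_0f_i .$$
Each of these has the form $Y\circ\sigma$ with $Y$ real and entire, and it is positive on $\mathcal S$ by (14). We show that on $G$ it is a finite sum of exponentials of even real power series that converge on the required polydisc.

Add to $Y$ a large multiple of a nonnegative polynomial whose real zero set is $\sigma(G_{\mathbb C})\cap\mathbb R^{n_1}$. This does not change $Y\circ\sigma$ on $G$. It makes $Y>2\epsilon$ on the cube $[-L_1,L_1]^{n_1}$, for some $\epsilon>0$.

Approximate $Y-\epsilon$ on the polydisc of radius $L_1$ by a real polynomial $p$ that is positive on the cube. As $t\to\infty$,
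$$\int_{[-L_1,L_1]^{n_1}}p(y)\,(t/\pi)^{n_1/2}\,e^{-t\sum_k(z_k-y_k)^2}\,dy\longrightarrow p(z)$$
uniformly on the complex ball $|z|\le L_1/3$. This is clear for the integral over $\mathbb R^{n_1}$. The part outside the cube tends to zero, because $\operatorname{Re}\sum_k(z_k-y_k)^2\ge|y|^2/3$ there.

Passing to Riemann sums, we write $Y$ on this ball as a finite sum of exponentials of real quadratic polynomials, plus a holomorphic function within $\epsilon/2$ of the constant $\epsilon$. The last function has a holomorphic logarithm that is real at real points. Composing with $\sigma$ gives the required sum.

Take $k(G)$ so large that the remaining sets $\{c,\bar c\}$ are at least as numerous as all these exponentials together. Split exponentials into equal parts until the two numbers agree. Assign one exponential to each set $\{c,\bar c\}$, shared equally if $c\ne\bar c$. This defines the remaining $a_c$, and (a) holds.

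**Step 4: reading off positions.** The labels that come from $Y_{i,+}$ have total probability $Y_{i,+}/Z_0$ under $v_0$, and likewise for $Y_{i,-}$. The difference is $2\kappa f_i$. Hence each even polynomial $f$ of degree at most $k_0$ equals $\beta_f\cdot v_0$ on $G$, where $\|\beta_f\|_\infty$ is bounded independently of $L$.

Write $f^W=\beta_f\cdot W$ and $u^W=10m_0(W_{c_1}-W_{\bar c_1})$, so that $u^{V_0}=\tilde u$. The kernel
$$J_1^W\circ\big[u^W\cdot(J_{k_0}^W\circ f_i^W)\big]\circ J_1^W$$
is a multiple of a rooted density, and at $V_0$ it equals $J_1\circ(\tilde uf_i)$. By Step 1, these kernels and the kernels $f^W$ with $f$ even and linear have a matrix-valued combination $A'_W$ with $A'_{V_0}=\Pi$. Its coefficients are bounded independently of $L$. Put
$$A_W(x,y)=\tfrac12\big(A'_W(x,y)+A'_W(y,x)^\top\big).$$
This gives (b).

Each pattern in $M_W$ has at most $15$ edges and maximum degree at most $3$. Each root has one edge. At $v_0$ that edge evaluates to a fixed polynomial, so its cost is bounded independently of $L$.

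Consequently, for a monomial of degree $k$ in the entries of $M_W$, the integral of $W_c$ times the monomial expands into patterns that have

- at most $15k+1$ edges,
- total absolute coefficient at most $C^k$, and
- cost at most $C'C^k$.

Here $C'$ may depend on $L$, but $C$ does not. The norm of this integral in $\mathcal T$ is therefore $O\big((100^{15}C^4)^k\big)$. The entries of $M_W$ are also bounded independently of $L$ when $|W|_1\le2$. Taking $L$ large gives (c).

**Step 5: normalization.** Subtract from every $a_c$ the same even polynomial $\chi$ that vanishes on $G$. This preserves (a)–(c) and replaces $S$ by $S-\nabla\chi$. To obtain (d), it suffices to prove the following: a matrix $B$ that is orthogonal to all the matrices $\int\nabla\chi(h)h^\top dh$ is also orthogonal to $\int S(h)h^\top dh$.

Take $\chi(M)=(pq_i)(M)+(pq_i)(M^\top)$, with $p$ an arbitrary polynomial. Orthogonality gives
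$$\int p(h)\,\langle\nabla q_i(h),Bh+hB^\top\rangle\,dh=0 .$$
So $Bh+hB^\top$ lies in the tangent space $\mathfrak gh$ for every $h\in G$. At $h=1$ this forces $B^\top=-B$. Hence $B-hBh^\top\in\mathfrak g$.

Put $\bar B=\int hBh^\top dh$, a matrix that commutes with $G$. Averaging gives $\xi=B-\bar B\in\mathfrak g$, and $Bh+hB^\top=\xi h-h\xi$. Since $S(h^\top)=S(h)^\top$,
$$\int\langle S(h),Bh\rangle\,dh=\tfrac12\int\langle S(h),\xi h-h\xi\rangle\,dh .$$
The last integrand vanishes, because $S$ is the gradient of a function that agrees on $G$ with the class function $\log Z_0$. □

### 6.4 Proof of Lemma 7

Conjugating the argument of $v$ gives an equivalent graphon. We must remove this degeneracy before using the implicit function theorem.

Keep the notation $\bar B$ from Sect. 6.3, and let $\mathfrak g'=\{\xi\in\mathfrak g:\bar\xi=0\}$. For an admissible function $D$ on $G$, let $E$ be the derivative of $A_V$ at $v_0$ in the direction $D$. Put $B=\int E(h)h^\top dh$, and let $\ell(D)$ be the orthogonal projection of $B$ onto $\mathfrak g'$.

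Since $\Pi=M_{V_0}$, each coordinate of $\ell(D)$ is the integral of $D$ against indirect kernels of $V_0$. By Lemma 4(a), the adjoint $\ell^*$ maps $\mathfrak g'$ into $\mathcal A$. We first solve
$$a=\nabla T(\Gamma(a))-2\lambda\,\ell^*\ell(\Gamma(a)-v_0).\tag{15}$$
The pair $(T_0,a^0)$ is a solution. By Lemma 4(a), the derivative $\mathcal K$ of the right side with respect to $a$ is a compact operator on $\mathcal A$. So the implicit function theorem applies once we show that $\mathcal Ku=u$ implies $u=0$.

Suppose that $\mathcal Ku=u$, and put $D=\Gamma'(a^0)u$. By (8), the derivative of $M_V$ in the direction $D$ is
$$\Delta_1(h)=Bh+hB^\top+\bar Bh .$$
Hence $\Psi(V_0+tD)=t^2\Psi_2(B)+O(t^3)$, where
$$\Psi_2(B)=\int|q'(h)\Delta_1(h)|^2dh+|B+B^\top+\bar B|^2 .$$
Here we used $\Delta_1(h)k+h\Delta_1(k)-\Delta_1(hk)=h(B+B^\top+\bar B)k$.

If $\Psi_2(B)=0$, then $\bar B=-B-B^\top$ is symmetric, and averaging gives $3\bar B=0$. Thus $B$ is antisymmetric and $Bh-hB\in\mathfrak gh$. Averaging $B-hBh^\top\in\mathfrak g$ gives $B\in\mathfrak g'$. Therefore $\Psi_2(B)+|\ell(D)|^2$ is a positive definite quadratic form in $B$. For large $\lambda$,
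$$\lambda\big(\Psi_2(B)+|\ell(D)|^2\big)\ge C_1\|\Delta_1\|^2 .$$

Apply (9) with $g=\mathrm{id}$ to $tD$, and let $t\to0$. We obtain
$$\int\mathcal Ku\cdot D=\frac{d^2}{dt^2}T_0(V_0+tD)\Big|_{t=0}-2\lambda|\ell(D)|^2\le\frac{\|D\|^2}4 .$$
On the other hand,
$$\int u\cdot D=\int\sum_c\frac{D_c^2}{v_{0,c}}\ge\|D\|^2 .$$
So $D=0$. As $\mathcal Ku$ depends on $u$ only through $D$, we get $u=0$. Thus (15) has a solution $a$ that depends continuously on $T$ near $T_0$.

It remains to show that the added term in (15) vanishes. Put $v=\Gamma(a)$, and for $\xi\in\mathfrak g'$ let
$$\partial_\xi v(h)=\frac d{dt}v(e^{t\xi}he^{-t\xi})\Big|_{t=0}.$$
The derivative of $T+H$ in this direction is zero, by invariance. By (15), it also equals $2\lambda\langle\ell(v-v_0),\ell(\partial_\xi v)\rangle$.

At $v_0$, the direction $\partial_\xi v_0$ gives $E(h)=\xi h-h\xi$, so $\ell(\partial_\xi v_0)=\xi$. Hence $\xi\mapsto\ell(\partial_\xi v)$ maps onto $\mathfrak g'$ when $T$ is near $T_0$. It follows that $\ell(v-v_0)=0$. □

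## 7 Consequences for the two maximum-entropy models

The *relational marginal problem* asks for the distribution of maximum entropy on the worlds over $[n]$ with $\mathbb EQ(\alpha_i,\cdot)=u_i$. Its graphon counterpart maximizes $H(W)$ subject to $t(\alpha_i,W)=u_i$. In the phases of Theorem 3 the two models agree.

**Theorem 4** *Let $G$ be a compact Lie group, and let $m\ge1$ and $|\mathcal C|\ge k(G)$. The following statements are equivalent.*

*(a) $\dim G\le m$.*

*(b) Some MLN over $\mathcal C$ converges to a pure graphon $v(x^{-1}y)$ on $G$.*

*(c) For some list of formulas, (b) holds on a nonempty open set of weights.*

*Moreover, let $V$ be an optimizer from Theorem 3 and put $u_i=t(\alpha_i,V)$. Then the solution of the relational marginal problem converges to $V$, and $V$ is the unique graphon of maximum entropy with these statistics.*

**Proof** Theorem 3 and Lemma 1 show that (a) implies (c), and (c) clearly implies (b). In (b), the limit is an optimizer by the proof of Lemma 1. The group $G$ acts on it by automorphisms, with orbit $G$. So Theorem 2 gives (a).

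For the last statement, the law of $\mathbb G(n,V)$ is feasible and has entropy at least $\binom n2H(V)$. The solution of the relational marginal problem is unique, hence exchangeable, and so it satisfies the hypothesis of Lemma 1. Finally, $T$ is constant on the feasible graphons, so a feasible graphon with entropy at least $H(V)$ is an optimizer. □

**Remark 1** These graphons also occur for open sets of constraint values. Let $G$ be nontrivial, and let $V_\theta$ be the optimizer of $\theta T_*$ for $\theta$ near $1$. It is the unique entropy maximizer under the single quantum graph constraint $T_*(W)=T_*(V_\theta)$.

The value $T_*(V_\theta)$ is continuous in $\theta$. It is also injective. Otherwise one graphon would be optimal for two values $\theta\ne\theta'$, and $\Gamma(\theta a)=\Gamma(\theta'a)$ with $a=\nabla T_*(V_\theta)$ would make it constant. So these values fill an interval.

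**Example 1** Suppose that each pair of objects carries exactly one of several mutually exclusive relations. Let three of them be directed and sufficiently many be symmetric. Then the three-dimensional torus, $SU(2)$ and $SO(3)$ all occur as stable latent spaces. The four-dimensional torus, acting on itself, occurs for no choice of formulas and weights.

## 8 Related work

### 8.1 Graphons with maximum entropy

The variational description of exponential random graph models and its Euler–Lagrange equation are due to Chatterjee and Diaconis (2013). Bhattacharya et al. (2026) extend both to undirected coloured graphs and prove that nonconstant optimizers occur. Koponen (2025) studies MLNs whose weights are not rescaled with the domain, which is a different regime.

The step function conjecture of Radin et al. (2014) was proved for edge and star constraints by Kenyon et al. (2017). Radin and Sadun (2024) proved it for near-extreme edge and triangle constraints. Alvarado, Ramon and Wang (2026) report a proof for symmetric relations, analytically independent constraints and almost all non-extremal constraint values. We do not use that result. Remark 1 shows that it cannot extend to non-symmetric relations. For directed graphs, Aristoff and Zhu (2015) treat edge and outward star constraints.

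### 8.2 Symmetry and geometry of graphons

Lovász and Szegedy (2015) introduced the automorphism group of a graphon and proved that it is compact. Chirvasitu (2022) showed that every compact metrizable group occurs. Theorems 1 and 3 show that, for optimizers of MLNs over arbitrary vocabularies, the groups that occur are exactly the compact Lie groups.

Continuous structure is familiar in extremal problems. The carousel tournament on the circle maximizes the density of directed 4-cycles (Grzesik et al., 2023), and every graphon is contained in a finitely forcible one (Cooper et al., 2018). Those results involve no competition with entropy. In our setting the weights are finite, every world has positive probability, and the geometry must survive arbitrary small perturbations.

### 8.3 Origins of the methods

The proof of Theorem 1 is a Lyapunov–Schmidt reduction. The feature map in Lemma 2 goes back to Schoenberg (1938), and the convexity in Sect. 6.1 to Kempf and Ness (1979). The use of a positive definite kernel to single out a uniform measure is classical in potential theory. Definition 3 follows the Banach spaces of interactions used for lattice gases (Israel, 1979). The Gaussian approximation in Sect. 6.3 is that of Weierstrass.

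## 9 Conclusions

For arbitrary binary relations, every optimizer of an MLN is an analytic latent space model of finite dimension. Each dimension of a symmetry orbit requires a directed label. For compact Lie groups acting on themselves, and large vocabularies with at least one directed label, this is the only restriction, and the resulting phases are stable.

Three questions remain open here. First, Theorem 2 bounds the dimension of orbits, and we do not know whether $\dim X\le m$ for latent spaces without a transitive symmetry group. Second, our construction gives no useful bound on $k(G)$ or on the size of the formulas. Third, Theorems 1 and 2 concern finite weights, so they do not cover constrained entropy maximizers that optimize no MLN.

## Appendix: results used

**(A1) Exchangeable worlds.** Every exchangeable random world on $\mathbb N$ is sampled from a random graphon $W$. The entropy of its restriction to $[k]$ is $\binom k2(\mathbb EH(W)+o(1))$. These are the Aldous–Hoover–Kallenberg theorem and the entropy formula of Aldous and Janson, in the form given by Ackerman et al. (2018, Theorems 2.6 and 2.7).

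**(A2) Analytic characteristic functions.** If the Fourier transform of a finite positive measure on $\mathbb R$ is holomorphic near $0$, then it is holomorphic in a horizontal strip and is given there by the Fourier integral. The purely imaginary boundary points of the maximal such strip are singular (Lukacs, 1970, Chapter 7).

**(A3) Borel's theorem.** Suppose that finitely many zero-free entire functions sum to zero. If they are divided into classes of mutually proportional functions, then each class sums to zero (Lang, 1987, Chapter VII).

**(A4) The Borsuk–Ulam theorem.** A continuous odd map $S^{k-1}\to\mathbb R^m\setminus\{0\}$ exists only if $k\le m$.

**(A5) Compact linear groups.** A closed subgroup $G\subset O(d)$ is a real algebraic set. Its complex Zariski closure $G_{\mathbb C}$ is a group, to which its finite-dimensional representations extend. The map $(h,\xi)\mapsto he^{i\xi}$ is a diffeomorphism $G\times\mathfrak g\to G_{\mathbb C}$ (Chevalley, 1946, Chapter VI).

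By homogeneity $G$ is nonsingular, so generators $q$ of its ideal satisfy $\ker q'(h)=\mathfrak gh$. The quotient $G\backslash G_{\mathbb C}$ is a Hadamard manifold, that is, complete, simply connected and nonpositively curved. Its geodesics are the curves $t\mapsto Ge^{it\xi}h$ with $h\in G_{\mathbb C}$.
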